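# Optimal bounds for parallel projection methods for the Weber problem constrained to a closed and convex set

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained Weber problem asks for a point of a closed and convex set $\Omega\subset\mathbb R^n$ with the least weighted sum of distances to $m$ given points. The Weiszfeld-like algorithm of Torres uses one orthogonal projection onto $\Omega$ in each iteration away from those points.

We study how far the number of iterations can be reduced if each one may compute many projections at once. The objective is known, $\Omega$ is accessible only through exact projections, and only projections are counted. For every fixed number $r$ of rounds, $\exp(\Theta(\varepsilon^{-1/(2r)}))$ projections per round are necessary and sufficient for relative error $\varepsilon$, in the worst case over all $n$ and $m$. With $\varepsilon^{-A}$ projections per round, where $A$ is a large enough constant, the optimal number of rounds is $(\frac12+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$. The lower bounds hold for randomized methods and smooth feasible sets.

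The case of a single projection is solved exactly. The best deterministic approximation ratio is $2/\sqrt3$, and it is attained by projecting the minimizer of the weighted sum of the $4/3$ powers of the distances.

## 1. Introduction

Consider distinct, non-collinear vertices $a^1,\dots,a^m\in\mathbb R^n$ with weights $w_1,\dots,w_m>0$, and a nonempty, closed and convex set $\Omega\subset\mathbb R^n$. The constrained Weber problem is
$$
\operatorname*{argmin}_{x\in\Omega} f(x),\qquad f(x)=\sum_{j=1}^m w_j\|x-a^j\|. \tag{1}
$$
It has a unique solution $x^*$. A point $x\in\Omega$ is an *$\varepsilon$-solution* if $f(x)\le(1+\varepsilon)f(x^*)$.

For $\Omega=\mathbb R^n$ the classical method is the iteration of Weiszfeld [20]. Its convergence was analyzed by Kuhn [10], Katz [9], and Beck and Sabach [1]. Vardi and Zhang [19] extended it to the vertices. Cohen et al. [5] gave a nearly linear time algorithm, using the fact that the Hessian of a smoothed Weber function has at most one small eigenvalue.

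For constrained problems, Pilotta and Torres [17] combined the Weiszfeld step with a projection onto a box. Torres [18] treated all closed and convex sets. He proved that the iteration is a descent method and related its fixed points to optimality. Nguyen [16] studied its convergence in Hilbert spaces when no iterate is a vertex. These last two papers give no bound on the number of projections. The best published bound known to us that is independent of the data and of the dimension is $O(1/\varepsilon)$ successive projections, which follows from the smoothing technique of Nesterov [15].

It is pointed out in [18] that (1) cannot be solved by just projecting the unconstrained solution. For finite feasible sets, Li et al. [12] showed that this shortcut has approximation ratio 3. One may hope to avoid iterating by projecting a better point, or many points at once. This paper determines how much can be gained in that way.

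A *projection method* knows the vertices and the weights, but not $\Omega$. In each of $r$ rounds it chooses at most $N$ points, depending on the earlier answers, and receives their exact projections onto $\Omega$. Then it returns a point. All other computation is free. Let $N_r(\varepsilon)$ be the least $N$ for which some deterministic method returns an $\varepsilon$-solution of every instance, whatever $n$ and $m$. We prove the following.

* There are absolute constants $c',C>0$ such that, for all $r\ge1$ and $0<\varepsilon\le1/2$,
$$
c'\varepsilon^{-1/(2r)}-\ln(8r)\ \le\ \ln N_r(\varepsilon)\ \le\ C\varepsilon^{-1/(2r)}+14\ln(1/\varepsilon). \tag{2}
$$
* The lower bound comes from an example with $2d$ vertices in $\mathbb R^{2d+1}$. There the algorithm of [18] reaches relative error $d^{-2r}$ with $r$ projections. For an absolute constant $c>0$, a randomized method with $r$ rounds of $N$ projections reaches error $(c/d)^{2r}$ with probability at most $(rN+1)2^{-d}$. So, on this example, exponentially many projections per iteration gain at most a constant factor per iteration.
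* For $r=N=1$, the best deterministic approximation ratio is exactly $2/\sqrt3$.

Lower bounds for parallel convex optimization with a hidden objective were obtained by Nemirovski [13], and later in [2, 6]. From that literature we take the round-by-round simulation argument, and from Nemirovski and Yudin [14] the idea of nested perturbations. Grimmer and Liu [7] proved lower bounds for a feasible set hidden behind a linear minimization oracle. Those results do not cover a known objective and a projection oracle. The obstruction found here is that the normal lines of the level surfaces of $f$ can miss each other in exponentially many ways.

Section 2 reviews the projected Weiszfeld step. Section 3 constructs the example, and Section 4 contains the lemmas needed for the upper bound. The bounds (2) are proved in Section 5. Section 6 treats a single projection, and Section 7 gives conclusions.

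As for notation, $P_\Omega$ is the orthogonal projection onto $\Omega$, $\mathbb B(x,\rho)$ is a closed ball, $s_+=\max\{s,0\}$, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line.

## 2. The projected Weiszfeld algorithm

If $x$ is not a vertex, let
$$
L(x)=\sum_{j=1}^m\frac{w_j}{\|x-a^j\|},\qquad T(x)=\frac1{L(x)}\sum_{j=1}^m\frac{w_ja^j}{\|x-a^j\|},
$$
so that $\nabla f(x)=L(x)(x-T(x))$. Away from the vertices, the algorithm of [18] iterates $P_\Omega\circ T$. When no vertex is feasible, the starting point suggested there is $P_\Omega(0)$. If $x^*$ is not a vertex, the optimality condition reads $x^*=P_\Omega(T(x^*))$.

The first lemma shows that an error in the point being projected has only a quadratic effect on $f$.

**Lemma 1.** *If $x\in\Omega$ is not a vertex and $y\in\mathbb R^n$, then*
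$$f(P_\Omega(y))\le f(x)+\tfrac12L(x)\|y-T(x)\|^2.$$

*Proof.* Let $p=P_\Omega(y)$. Apply $\alpha-\beta\le(\alpha^2-\beta^2)/(2\beta)$ with $\alpha=\|p-a^j\|$ and $\beta=\|x-a^j\|$. This gives the usual majorization
$$
f(p)-f(x)\le\tfrac12L(x)\left[2\langle p-x,p-T(x)\rangle-\|p-x\|^2\right].
$$
Since $\langle p-x,p-y\rangle\le0$, the bracket is at most $2\langle p-x,y-T(x)\rangle-\|p-x\|^2\le\|y-T(x)\|^2$. ∎

If neither $p$ nor $x$ is a vertex, let $\vartheta_j$ be the angle between $x-a^j$ and $p-a^j$, and define
$$
D(p,x)=f(p)-f(x)-\langle\nabla f(x),p-x\rangle=\sum_{j=1}^m w_j\|p-a^j\|(1-\cos\vartheta_j). \tag{3}
$$
We always have $D(p,x)\le2f(p)$. If $p\in\Omega$ and $x$ minimizes $f$ on $\Omega$, then $D(p,x)\le f(p)-f(x)$. These facts, and Lemma 1, hold for collinear vertices too.

## 3. The proposed family of feasible sets

Fix integers $d\ge2$ and $r\ge1$. Points of $\mathbb R^{2d+1}$ are written $x=(z,t)$, with $z=(\xi,\zeta)\in\mathbb R^d\times\mathbb R^d$. The vertices are the $2d$ points $(\pm e_i,0,0)$, each of weight $1/(2d)$. Hence $T(x)=(\tau(x),0)$, where $\tau(x)\in\mathbb R^{2d}$ has zero $\zeta$-block. Let $x_0=(0,1)$, and note that $T(x_0)=0$.

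**Lemma 2.** *There is an absolute constant $\kappa\in(0,1/100]$ such that, for all $x,\bar x\in U=\mathbb B(x_0,\kappa)$,*
$$
\left\|\tau(x)-\tau(\bar x)-\frac{(\xi-\bar\xi,0)}{2d}\right\|\le\frac{\|x-\bar x\|}{8d}.
$$

*Proof.* Let $s=2\xi/(1+\|x\|^2)$. The squared distance from $x$ to $(\pm e_i,0,0)$ is $(1+\|x\|^2)(1\mp s_i)$. So the $\xi$-block of $d\,\tau(x)$ is $V(s)/W(s)$, where
$$
V_i(s)=(1-s_i)^{-1/2}-(1+s_i)^{-1/2},\qquad W(s)=\frac1d\sum_{i=1}^d\left[(1-s_i)^{-1/2}+(1+s_i)^{-1/2}\right].
$$
Let $\Pi x=\xi$. On $U$ we have $\|s\|\le2\kappa$. In operator norm, with constants independent of $d$,
$$
\frac{\partial s}{\partial x}=\Pi+O(\kappa),\quad V=O(\kappa),\quad \frac{\partial V}{\partial s}=I+O(\kappa),\quad W=2+O(\kappa),\quad\nabla W=O(\kappa).
$$
Thus the Jacobian of $V/W$ with respect to $x$ is $\Pi/2+O(\kappa)$. Choose $\kappa$ so that the error is at most $1/8$, and integrate from $\bar x$ to $x$. ∎

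In particular, $T$ is $(1/d)$-Lipschitz on $U$. The map $g(x)=(\tau(x)-z)/t$ is therefore 2-Lipschitz on $U$. It satisfies $g(x_0)=0$ and
$$
\nabla f(x)=L(x)\,t\,(-g(x),1). \tag{4}
$$

The feasible sets will be epigraphs of a paraboloid with nested perturbations. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. The Hessian of $z\mapsto\chi(\|z\|/\rho)$ has eigenvalues $\chi''/\rho^2$ and $\chi'/(\rho\|z\|)$. Hence, for an absolute constant $M\ge1$, the Hessian of $z\mapsto\chi(\|z\|/\rho)\langle b,z\rangle$ has norm at most $M\|b\|/\rho$. Put
$$
q=\frac1{5000Md},\qquad\delta_k=\frac\kappa8\,q^{k-1}\quad(k\ge1).
$$
Let $\mathcal B\subset\mathbb B(0,1/2)\subset\mathbb R^d$ consist of $2^d$ points at mutual distances at least $1/4$. By comparing volumes, any maximal $1/4$-separated subset of that ball has at least this many points.

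Start from $z_0=0$ and $\varphi_0(z)=1+\|z\|^2/2$. Given $\beta_1,\dots,\beta_{r+1}\in\mathcal B$, define for $k=1,\dots,r+1$:
$$
z_k=z_{k-1}+\delta_k(\beta_k,\beta_k),\qquad t_k=\varphi_{k-1}(z_k),\qquad x_k=(z_k,t_k),
$$
$$
b_k=g(x_k)-\nabla\varphi_{k-1}(z_k),\qquad
\varphi_k(z)=\varphi_{k-1}(z)+\chi\!\left(\frac{\|z-z_k\|}{6M\delta_k}\right)\langle b_k,z-z_k\rangle .
$$
Let $\Omega_k=\{(z,t):\varphi_k(z)\le t\}$. The feasible set is $\Omega=\Omega_{r+1}$.

**Lemma 3.** *For $0\le k\le r+1$:*

*(a) $\|x_k-x_0\|\le\kappa/4$, $x_k=(z_k,\varphi_k(z_k))$ and $\nabla\varphi_k(z_k)=g(x_k)$.*

*(b) $\frac12I\preceq\nabla^2\varphi_k\preceq\frac32I$ everywhere. If $k\ge1$, then $\nabla^2\varphi_k=I$ on $\mathbb B(z_k,3M\delta_k)$.*

*(c) $\|\nabla\varphi_k\|\le\kappa$ on $\mathbb B(z_k,\delta_1)$.*

*(d) $\varphi_{r+1}=\varphi_k$ outside $\mathbb B(z_k,\sigma_k)$, where $\sigma_k=7M\delta_{k+1}$.*

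*Moreover, $\Omega$ contains no vertex, $x^*=x_{r+1}$, and*
$$
f(z,t)\ge\left(1+\tfrac19\|z-z_{r+1}\|^2\right)f(x^*)\qquad\text{for all }(z,t)\in\Omega. \tag{5}
$$

*Proof.* Items (a) and (b) imply (c), because $\|g(x_k)\|\le\kappa/2$. They hold for $k=0$. Assume them for all indices below $k$.

We have $\|z_k-z_{k-1}\|\le\delta_k/\sqrt2$, so (c) gives $\|x_k-x_{k-1}\|\le\delta_k$. The earlier steps satisfy the same bound, so $\|x_k-x_0\|\le2\delta_1=\kappa/4$. The rest of (a) follows from the definition of $b_k$.

The $k$-th perturbation is supported in
$$
\mathbb B(z_k,6M\delta_k)\subset\mathbb B(z_{k-1},7M\delta_k),
$$
and for $k\ge2$ the latter ball lies in $\mathbb B(z_{k-1},3M\delta_{k-1})$. So $\nabla^2\varphi_{k-1}=I$ on $\mathbb B(z_{k-1},7M\delta_k)$, and
$$
\|b_k\|\le\|g(x_k)-g(x_{k-1})\|+\|z_k-z_{k-1}\|\le3\delta_k.
$$
The Hessian of the perturbation thus has norm at most $1/2$, and it vanishes on $\mathbb B(z_k,3M\delta_k)$. This proves (b). The same inclusions of balls prove (d).

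For $(z,t)\in\Omega$, items (a) and (b) give
$$
t-t_{r+1}-\langle g(x_{r+1}),z-z_{r+1}\rangle\ge\tfrac14\|z-z_{r+1}\|^2.
$$
Hence $t\ge t_{r+1}-\|g(x_{r+1})\|^2>0$, and no vertex is feasible. By convexity and (4),
$$
f(z,t)-f(x_{r+1})\ge\tfrac14L(x_{r+1})\,t_{r+1}\|z-z_{r+1}\|^2.
$$
On $U$ we have $L\ge0.7$, $t\ge0.99$ and $f\le1.43$. This yields $x^*=x_{r+1}$ and (5). ∎

For $1\le k\le r$, let $\mathcal I_k$ be the set of points $y$ such that the $z$-part of $P_{\Omega_k}(y)$ lies in $\mathbb B(z_k,\sigma_k)$. It depends only on $\beta_1,\dots,\beta_k$. The next lemma says that a point must be chosen with the right value of $\beta_k$ in mind if its projection is to reveal anything about the later parameters.

**Lemma 4.** *Let $1\le k\le r$.*

*(a) If $y\notin\mathcal I_k$, then $P_\Omega(y)=P_{\Omega_k}(y)$.*

*(b) For fixed $\beta_1,\dots,\beta_{k-1}$, the $2^d$ sets $\mathcal I_k$ given by the choices of $\beta_k$ are pairwise disjoint.*

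*Proof.* (a) By Lemma 3(d), $\Omega$ and $\Omega_k$ agree near $P_{\Omega_k}(y)$. This point is then a local minimizer of the distance to $y$ on the convex set $\Omega$, hence a global one.

(b) Let $y=(y',s)\in\mathcal I_k$, and let $z$ be the $z$-part of $P_{\Omega_k}(y)$. Whether or not $y\in\Omega_k$, we have
$$
y'=z+(\varphi_k(z)-s)_+\nabla\varphi_k(z).
$$
Put $\gamma=\min\{1,s/t_k\}$ and $\Gamma=|\gamma|+(1-\gamma)\ge1$, and define
$$
Y=z_k+(t_k-s)_+\,g(x_k)=\gamma z_k+(1-\gamma)\tau(x_k).
$$
We have $\|z-z_k\|\le\sigma_k$. By Lemma 3, $\|\nabla\varphi_k(z)\|\le1$, $|\varphi_k(z)-t_k|\le\sigma_k$ and $\|\nabla\varphi_k(z)-g(x_k)\|\le\frac32\sigma_k$. Therefore
$$
\|y'-Y\|\le2\sigma_k+\tfrac32t_k(1-\gamma)\sigma_k\le4\sigma_k\Gamma. \tag{6}
$$

Suppose that $y$ also lies in the set given by another choice $\bar\beta_k$, and mark the corresponding quantities with a bar. Then $z_k-\bar z_k=(v,v)$ with $\delta_k/4\le\|v\|\le\delta_k$. By Lemma 3(c) for $\varphi_{k-1}$, $|t_k-\bar t_k|\le\sqrt2\,\kappa\|v\|$. The number $\bar\gamma$ lies between $\gamma$ and $\gamma t_k/\bar t_k$, so $|\gamma-\bar\gamma|\le|\gamma|\|v\|/50$ and $\bar\Gamma\le2\Gamma$. From (6),
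$$
\|Y-\bar Y\|\le12\sigma_k\Gamma=84Mq\,\delta_k\Gamma<\frac{\delta_k\Gamma}{48d}. \tag{7}
$$

On the other hand,
$$
Y-\bar Y=E+(\gamma-\bar\gamma)(\bar z_k-\tau(\bar x_k)),\qquad E=\gamma(v,v)+(1-\gamma)(\tau(x_k)-\tau(\bar x_k)).
$$
Since $\|x_k-\bar x_k\|\le2\|v\|$, Lemma 2 gives $\|\tau(x_k)-\tau(\bar x_k)\|\ge\|v\|/(4d)$. The $\zeta$-block and the $\xi$-block of $E$ give, respectively,
$$
\|E\|\ge|\gamma|\|v\|,\qquad\|E\|\ge\frac{(1-\gamma)\|v\|}{4d}-|\gamma|\|v\|.
$$
Average these inequalities with weights $2/3$ and $1/3$. The other term of $Y-\bar Y$ has norm at most $|\gamma|\|v\|/12$, so
$$
\|Y-\bar Y\|\ge\frac{|\gamma|\|v\|}4+\frac{(1-\gamma)\|v\|}{12d}\ge\frac{\Gamma\|v\|}{12d}\ge\frac{\delta_k\Gamma}{48d}.
$$
This contradicts (7). ∎

## 4. Some covering results

We return to arbitrary vertices, which may be collinear in this section. After a translation and a rescaling of the space and of the weights, the function in (1) satisfies
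$$
\sum_jw_j=1,\qquad\sum_jw_ja^j=0,\qquad f(0)=1. \tag{8}
$$
Then $\|x\|\le f(x)\le\|x\|+1$ and $f(x)\ge1-\|x\|$, so $f\ge1/2$.

The first lemma reduces the number of vertices. Dimension-free approximations of this type are known as coresets [8], and a proof is included only for completeness. It uses importance sampling as in [11] and an embedding into $L^1$ as in [4].

**Lemma 5.** *Assume (8) and let $0<\eta<1$. There is a Weber function $\tilde f$, with at most $C\eta^{-2}$ vertices and total weight 1, such that $|\tilde f-f|\le\eta f$ everywhere.*

*Proof.* Draw vertices $\tilde a^1,\dots,\tilde a^k$ independently, taking $a^j$ with probability $w_j(1+\|a^j\|)/2$. Let $c_i=2/(1+\|\tilde a^i\|)$ and $\tilde f(x)=\frac1k\sum_ic_i\|x-\tilde a^i\|$. Then $\mathbb E\tilde f=f$ and $\mathbb E(\tilde f(0)-1)^2\le4/k$. For $u\in\mathbb R^n$, with $\operatorname{sgn}0=1$, put
$$
Z(u)=\sup_{s\in\mathbb R}\Big|\frac1k\sum_ic_i\operatorname{sgn}(s-\langle u,\tilde a^i\rangle)-\sum_jw_j\operatorname{sgn}(s-\langle u,a^j\rangle)\Big|.
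$$
Symmetrize with independent random signs, and order the sample by $\langle u,\tilde a^i\rangle$. Each symmetrized sum has the form $2S_l-S_k$, where the $S_l$ are the partial sums of the signed numbers $\pm c_i$. Since $c_i\le2$, Doob's inequality gives $\mathbb E\max_lS_l^2\le16k$. Hence $\mathbb EZ(u)^2\le4\cdot9\cdot16/k=576/k$.

Let $u$ be a standard Gaussian vector. Some sample satisfies $(\tilde f(0)-1)^2+\mathbb E_uZ(u)^2\le580/k$. Use $\|x\|=\sqrt{\pi/2}\,\mathbb E_u|\langle u,x\rangle|$ and $|t-b|-|b|=\int_0^t\operatorname{sgn}(s-b)\,ds$. For that sample,
$$
|\tilde f(x)-f(x)|\le|\tilde f(0)-1|+\sqrt{\pi/2}\;\mathbb E_u\big[|\langle u,x\rangle|Z(u)\big]\le Ck^{-1/2}f(x).
$$
Choose $k$ so that $Ck^{-1/2}\le\eta/3$. Letting $\|x\|\to\infty$ shows that the total weight of $\tilde f$ is within $\eta/3$ of 1. Dividing $\tilde f$ by it finishes the proof. ∎

The next lemma is a standard entropy estimate for ellipsoids (see [3]).

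**Lemma 6.** *Let $B$ be a matrix and $K\ge1$ an integer. The image of $\mathbb B(0,\rho)$ under $B$ can be split into at most $8^K$ parts of diameter at most $3\rho\|B\|_F/\sqrt K$.*

*Proof.* Assume $\rho=\|B\|_F=1$, and use the left singular vectors as coordinates, ordered by decreasing singular value. A point $y$ of the image has $\sum_i|y_i|\le1$ and $\sum_{i>K}y_i^2\le1/K$. Round $y_1,\dots,y_K$ toward zero to multiples of $1/K$, and set the other coordinates to zero. This moves $y$ by at most $\sqrt{2/K}$, and there are at most $2^K\binom{2K}K\le8^K$ possible results. ∎

The main lemma of this section applies Lemma 6 twice, once to a matrix and once to its transpose. Each application gains a factor $\sqrt K$. The one direction in which $f$ may be almost flat, as observed in [5], is handled separately by a grid.

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $\sum_jw_j=1$, let $p$ be different from the vertices, and let $H\ge2$, $\Delta\ge1/H$ and an integer $K\ge1$ be given. Define*
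$$
\mathcal S=\Big\{x:\ \min_j\|x-a^j\|\ge1/H,\ \ f(x)\le H,\ \ \|x-p\|\le H,\ \ D(p,x)\le\Delta\Big\}.
$$
*There is a set $\mathcal Y$ of at most $m(5KH^3)^4\,64^K$ points such that, for each $x\in\mathcal S$, some $y\in\mathcal Y$ satisfies*
$$\tfrac12L(x)\|y-T(x)\|^2\le C_0\Delta/K^2.$$

*Proof.* Translate so that $p=0$. For $x\in\mathcal S$ write $\rho_j=\|x-a^j\|$. We have $1/H\le1/f(x)\le L(x)\le H$. Also $\|T(x)-x\|\le1/L(x)$, so $\|T(x)\|\le2H$.

Among the lines $\mathbb Ra^j$ choose one nearest to $x$. Let $v$ be the unit vector of the corresponding vertex, and let $\Pi$ be the orthogonal projection onto $v^\perp$. Set $\alpha=\langle x,v\rangle$, $u=\Pi x$, $R=\|u\|$ and $b^j=\Pi a^j$. With the angles of (3),
$$
R\le\rho_j\sin\vartheta_j\le\rho_j,\qquad\|b^j\|\le\min\{\|a^j\|,2\rho_j\},\qquad\rho_j^2=\|a^j-\alpha v\|^2+R^2-2\langle u,b^j\rangle. \tag{9}
$$
Since $\sin^2\vartheta\le2(1-\cos\vartheta)$, it follows that
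$$
\sum_j\frac{w_j\|b^j\|^2}{\rho_j^3}\le4L(x),\qquad R^2\sum_j\frac{w_j\|b^j\|^2}{\rho_j^3}\le2\sum_jw_j\|a^j\|\sin^2\vartheta_j\le4\Delta. \tag{10}
$$
We partition $\mathcal S$ in three stages. Primes denote the quantities attached to a second point $x'$.

*First stage.* Cut $[-2H,2H]$ into at most $5KH^3$ intervals of length at most $h=1/(KH^2)$. Classify $x$ by the chosen vertex and by the intervals containing $\alpha$, $R$, $L(x)$ and $\langle T(x),v\rangle$. This gives at most $m(5KH^3)^4$ classes.

Within a class, $\|x-x'\|\le2R+2h\le3\rho_j$, so $\rho_j'\le4\rho_j$ for all $j$. Fix a point $x^\circ$ of the class and let $\theta_j=\|x^\circ-a^j\|$. Then $\theta_j/4\le\rho_j\le4\theta_j$ throughout the class. Let $B$ be the matrix whose $j$-th row is $(w_j/\theta_j^3)^{1/2}\,b^j$. By (10) at $x^\circ$,
$$
\|B\|_F^2\le4L(x^\circ)\le16L(x),\qquad(R^\circ+h)^2\|B\|_F^2\le8\Delta+8h^2H\le10\Delta. \tag{11}
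$$

*Second stage.* Every $u$ in the class lies in $\mathbb B(0,R^\circ+h)$. By Lemma 6 and (11), the class splits into at most $8^K$ subclasses in which $\|B(u-u')\|\le3\sqrt{10\Delta/K}$.

Define $G(x)=L(x)\,\Pi T(x)=\sum_jw_jb^j/\rho_j$. For $x,x'$ in one subclass, $G(x)-G(x')=B^{\mathsf T}\lambda$, where
$$
\lambda_j=(w_j\theta_j^3)^{1/2}\,\frac{\rho_j'^2-\rho_j^2}{\rho_j\rho_j'(\rho_j+\rho_j')}.
$$
The denominator is at least $\theta_j^3/32$. Since $\|a^j-\alpha v\|\le2\rho_j\le8\theta_j$ and $R\le4\theta_j$, the identity in (9) gives
$$|\rho_j'^2-\rho_j^2|\le2|\langle u-u',b^j\rangle|+24h\theta_j.$$
Hence
$$
\|\lambda\|\le64\|B(u-u')\|+768\,h\sqrt{L(x^\circ)}\le C\sqrt{\Delta/K}.
$$

*Third stage.* On a subclass, $G$ therefore takes its values in a translate of $B^{\mathsf T}\mathbb B(0,C\sqrt{\Delta/K})$. By Lemma 6 and (11), the subclass splits into at most $8^K$ parts in which $\|G(x)-G(x')\|^2\le CL(x)\Delta/K^2$.

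For $x,x'$ in one part we have $|\langle T(x)-T(x'),v\rangle|\le h$ and
$$
L(x)\,\Pi(T(x)-T(x'))=G(x)-G(x')+(L(x')-L(x))\,\Pi T(x').
$$
Since $H^3h^2\le\Delta/K^2$, it follows that
$$
L(x)\|T(x)-T(x')\|^2\le3Hh^2+\frac{3\|G(x)-G(x')\|^2}{L(x)}+12H^3h^2\le\frac{C\Delta}{K^2}.
$$
Let $\mathcal Y$ consist of the points $T(x')$, with one $x'$ from each nonempty part. ∎

## 5. Complexity results

The first theorem is the lower bound.

**Theorem 8.** *There is an absolute constant $c>0$ such that the following holds for all $d\ge2$ and $r\ge1$. Take $f$ and $\Omega$ as in Section 3, with $\beta_1,\dots,\beta_{r+1}$ independent and uniform in $\mathcal B$.*

*(a) A projection method with $r$ rounds of at most $N$ projections, possibly randomized, returns a $(c/d)^{2r}$-solution with probability at most $(rN+1)2^{-d}$.*

*(b) For every $\Omega$ in the family, the iteration $P_\Omega\circ T$ started at $P_\Omega(0)$ reaches a $d^{-2r}$-solution with $r$ projections in total.*

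*Proof.* (a) By conditioning on the random choices of the method, we may assume that it is deterministic. Consider a simulated run in which round $k$ is answered with $P_{\Omega_k}$ instead of $P_\Omega$. If the method is undefined on some list of answers, let it stop there and return $x_0$.

The points chosen in round $k$ of the simulation depend only on $\beta_1,\dots,\beta_{k-1}$. By Lemma 4(b), each lies in $\mathcal I_k$ with probability at most $2^{-d}$. By Lemma 4(a), the true run coincides with the simulation outside an event of probability at most $rN2^{-d}$.

The output of the simulation does not depend on $\beta_{r+1}$. Take $c=\kappa/(8\cdot10^5M)$, so that $(c/d)^r\le\delta_{r+1}/20$. By (5), the $z$-part of a $(c/d)^{2r}$-solution is within $3\delta_{r+1}/20$ of $z_{r+1}$. Different choices of $\beta_{r+1}$ give points $z_{r+1}$ at distance at least $\sqrt2\,\delta_{r+1}/4>6\delta_{r+1}/20$. So the output is correct for at most one of the $2^d$ choices.

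(b) Let $p_0=x_0$ and $p_l=P_\Omega(T(p_{l-1}))$, so that $p_1=P_\Omega(0)$. Recall that $x^*=P_\Omega(T(x^*))$, that $P_\Omega$ is nonexpansive, and that $T$ is $(1/d)$-Lipschitz on $U$. By induction, $p_l\in U$ and
$$
\|p_l-x^*\|\le\|T(p_{l-1})-T(x^*)\|\le d^{-l}\kappa/4 .
$$
Apply Lemma 1 with $x=x^*$ and $y=T(p_{r-1})$, using $L(x^*)\le1\le f(x^*)$. ∎

The matching method performs many projected Weiszfeld steps in parallel and keeps the best one.

**Algorithm 9.** Let $r\ge1$ and $0<\varepsilon\le1/2$, and assume (8). Set
$$
\eta=\varepsilon/10,\qquad H=1/\eta,\qquad\Delta_k=3(\eta/3)^{k/r},\qquad K=\big\lceil\sqrt{C_0}\,(3/\eta)^{1/(2r)}\big\rceil.
$$

**Step 1.** Take $\tilde f$ from Lemma 5. Identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}\subset\mathbb R^{n+1}$, and move each vertex $\tilde a$ of $\tilde f$ to $(\tilde a,\eta)$. Call the resulting Weber function $F$, and put $p_0=0$.

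**Step 2.** For $k=1,\dots,r$, take the set $\mathcal Y$ of Lemma 7 for $F$, $p_{k-1}$, $H$, $\Delta_{k-1}$ and $K$. Project all points of $\mathcal Y\cup\{0\}$ onto $\Omega$. Let $p_k$ be an answer with the least value of $F$.

**Step 3.** Return whichever of $p_r$ and $P_\Omega(0)$ has the smaller value of $f$.

A point of $\mathbb R^{n+1}$ is projected onto $\Omega$ by dropping its last coordinate and applying $P_\Omega$, so the extra dimension costs nothing.

**Theorem 10.** *Algorithm 9 returns an $\varepsilon$-solution of (1). It uses $r$ rounds of at most $\varepsilon^{-14}\exp(C\varepsilon^{-1/(2r)})$ projections.*

*Proof.* A round has at most $1+C\eta^{-2}(5KH^3)^4\,64^K$ projections, and $K\le C\varepsilon^{-1/(2r)}$. This gives the count.

If $f(x^*)>1/\varepsilon$, then $P_\Omega(0)$ is an $\varepsilon$-solution, because
$$f(P_\Omega(0))\le\|P_\Omega(0)\|+1\le\|x^*\|+1\le f(x^*)+1.$$

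So let $f(x^*)\le1/\varepsilon$. On $\mathbb R^n$ we have $\tilde f\le F\le\tilde f+\eta$, and therefore
$$
(1-\eta)f\le F\le(1+3\eta)f. \tag{12}
$$
Let $\hat x$ minimize $F$ on $\Omega$, and let $D$ refer to $F$. By (12), $F(\hat x)\le H$ and $\|\hat x\|\le f(\hat x)\le2/\varepsilon$. The vertices of $F$ are at distance at least $1/H$ from $\mathbb R^n$, and $\Delta_k\ge1/H$ for $k\le r$.

We claim that $D(p_k,\hat x)\le\Delta_k$ and $\|p_k\|\le3/\varepsilon$ for all $k$. For $k=0$ this follows from $D(0,\hat x)\le2F(0)\le3$. If it holds for $k-1$, then $\hat x$ belongs to the set $\mathcal S$ of round $k$. Lemmas 1 and 7 give
$$
D(p_k,\hat x)\le F(p_k)-F(\hat x)\le C_0\Delta_{k-1}/K^2\le\Delta_k.
$$
Also $\|p_k\|\le f(p_k)\le(F(\hat x)+3)/(1-\eta)\le3/\varepsilon$, which proves the claim.

For $k=r$ we obtain $F(p_r)\le F(x^*)+\eta$. By (12) and $f\ge1/2$,
$$
f(p_r)\le\frac{1+5\eta}{1-\eta}f(x^*)\le(1+\varepsilon)f(x^*).\qquad∎
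$$

**Corollary 11.** *The bounds (2) hold. Moreover, with $\Lambda=\ln(1/\varepsilon)$ and $\varepsilon\to0$:*

*(a) $\ln N_r(\varepsilon)=\Theta(\varepsilon^{-1/(2r)})$, uniformly for $1\le r\le\Lambda/(2\ln\Lambda)$.*

*(b) For every fixed $A$ above an absolute constant, the least $r$ with $N_r(\varepsilon)\le\varepsilon^{-A}$ is $(\frac12+o(1))\Lambda/\ln\Lambda$.*

*The same holds for randomized methods that succeed with probability at least $1/2$ on every instance.*

*Proof.* Let $X=\varepsilon^{-1/(2r)}$ and $d=\lfloor cX\rfloor$. If $d\ge2$, then $\varepsilon\le(c/d)^{2r}$, and Theorem 8 gives $rN+1\ge2^{d-1}$. This is trivially true if $d<2$. As $N\ge1$, we get $8rN\ge2^{cX}$, which is the lower bound in (2). The upper bound is Theorem 10.

In the range of (a) we have $X\ge\Lambda\ge r$, so (a) follows from (2).

For (b), let $A\ge C+14$. The choice $r=\lceil\Lambda/(2\ln\Lambda)\rceil$ gives $X\le\Lambda$, and hence $N_r(\varepsilon)\le\varepsilon^{-A}$. If a smaller $r$ also suffices, (2) forces $X=O(A\Lambda)$, that is, $\Lambda/(2r)\le\ln\Lambda+\ln A+O(1)$. ∎

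## 6. The case of a single projection

The exact answer for $r=N=1$ rests on an inequality for one vertex at a time. The vector $\|a\|^{-2/3}a$ is read as 0 when $a=0$. The notation of this section is independent of the previous ones.

**Lemma 12.** *Let $x,u$ be unit vectors with $c=\langle u,x\rangle\ge1/2$, and let $p=x-cu$. For every $a\in\mathbb R^n$,*
$$
\|p-a\|\le\frac2{\sqrt3}\|x-a\|+\frac13\big\langle u+2cx,\ \|a\|^{-2/3}a\big\rangle.
$$

*Proof.* The case $a=0$ is clear, since $\|p\|\le1$. Otherwise define $s,t,\omega$ by
$$\|a\|=s^3,\qquad\langle x,a\rangle=s^3t,\qquad\langle u,a\rangle=cs^3(t+3\omega).$$
The Cauchy–Schwarz inequality in $x^\perp$ gives
$$
9c^2\omega^2\le(1-c^2)(1-t^2),\qquad\text{and hence}\qquad t^2+3\omega^2\le1. \tag{13}
$$
Put $\rho=\|x-a\|$, $h=\rho/c$ and $b=s(t+\omega)$. Note that $\rho\ge\max\{1,s^3\}\sqrt{1-t^2}$. After division by $c$, the claim reads
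$$
\sqrt{h^2-1+2s^3(t+3\omega)}\le\tfrac2{\sqrt3}h+b.
$$
The right side is nonnegative. Indeed, if $t\le0$, then $h\ge s$ and $|t+\omega|\le2/\sqrt3$. If $t>0$, then $-b\le s\sqrt{1-t^2}\le h$. So it remains to prove
$$
\Psi:=\tfrac13h^2+\tfrac4{\sqrt3}hb+b^2+1-2s^3(t+3\omega)\ge0.
$$

*Case $b\ge0$.* With $X=3s^3\omega$ we have the identity
$$
\Psi=\left(\tfrac23X+b-1\right)^2+\left(\tfrac13h^2-\tfrac49X^2\right)+b\left(\tfrac4{\sqrt3}h-2(s^2-1)-\tfrac43X\right).
$$
By (13), $X^2\le h^2-\rho^2\le\frac34h^2$. Also $2(s^2-1)\le\frac43(s^3-1)\le\frac43\rho$ and $\rho+X\le\sqrt2\,h$. All three terms are therefore nonnegative.

*Case $b<0$.* Put $\nu=-(t+\omega)>0$ and $J=\nu^3-\nu+2\omega$. Then
$$
\Psi=\tfrac13\big(h-2\sqrt3\,\nu s\big)^2+(1-\nu s)^2(1+2\nu s)-2s^3J,
$$
so we may assume $J>0$. This forces $\omega>0$. Otherwise (13) would give
$$\nu-2\omega\ge(\nu-2\omega)(t^2+3\omega^2)=\nu^3-8\omega^3\ge\nu^3.$$
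Thus $0<\nu<-t<1$, and it suffices to show
$$
h\ge2\sqrt3\,\nu s+\sqrt{6Js^3}. \tag{14}
$$

We have $\rho^2\ge\frac12(1-t)(1+s^3)^2$, and $c^{-2}\ge1+9\omega^2/(1-t^2)$ by (13). Hence
$$
h^2\ge(1+s^3)^2E,\qquad E=\frac{1-t}2+\frac{9\omega^2}{2(1+t)}.
$$
Let $\mu=1-\nu$ and $e=2(1+t)>0$. Then $\omega=\mu-e/2$ and $J=\mu^2(3-\mu)-e$, and
$$
E=1+2e-9\mu+\frac{9\mu^2}e=\nu(1+\nu)^2+\frac{2-\nu^2}{\mu^2}J+\frac1e\Big(3\mu-e-\frac e\mu\Big)^2.
$$
Since $1+s^3\ge3\cdot2^{-2/3}s$ and $1+s^3\ge2s^{3/2}$, the right side of (14) is at most $(1+s^3)\big(\sqrt{27/8}\,\nu+\sqrt{3J/2}\big)$. By Cauchy–Schwarz,
$$
\Big(\sqrt{27/8}\,\nu+\sqrt{3J/2}\Big)^2\le E\left[\frac{27\nu}{8(1+\nu)^2}+\frac{3(1-\nu)^2}{2(2-\nu^2)}\right].
$$
The bracket is at most 1 exactly when $4-22\nu+32\nu^2+11\nu^3-20\nu^4\ge0$. This polynomial equals
$$
2(1-\nu^2)(1-3\nu)^2+(2-10\nu+13\nu^2)+\nu^2(1-\nu)(3+2\nu),
$$
and each summand is nonnegative on $[0,1]$. This proves (14). ∎

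**Theorem 13.** *Let $y^\circ$ minimize $\sum_jw_j\|y-a^j\|^{4/3}$ over $y\in\mathbb R^n$. For every nonempty, closed and convex set $\Omega$,*
$$
f(P_\Omega(y^\circ))\le\frac2{\sqrt3}f(x^*).
$$
*No deterministic method with one projection guarantees a smaller ratio, even for $n=2$ and $m=3$.*

*Proof.* Translate so that $y^\circ=0$. Then
$$
\sum_jw_j\|a^j\|^{-2/3}a^j=0. \tag{15}
$$
Write $x=x^*$. The case $x=0$ is trivial, so rescale to $\|x\|=1$. The point $P_\Omega(0)$ lies in the ball with diameter $[0,x]$. As $f$ is convex, it is enough to bound $f(p)$ for $p\ne x$ on the boundary of this ball. Such a point has the form $p=x-cu$, with $\|u\|=1$ and $c=\langle u,x\rangle\in(0,1]$.

If $c\ge1/2$, apply Lemma 12 to each vertex and sum with the weights $w_j$. The last terms cancel by (15).

If $c<1/2$, write $c=\sin\gamma$ with $0<\gamma<\pi/6$. On the semicircle from $x$ to $0$ through $p$, take $\bar p$ with $\|\bar p-x\|=1/2$. Then $\|p-\bar p\|=\sin(\pi/6-\gamma)$, and Ptolemy's inequality gives
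$$
\tfrac12\|p-a^j\|\le\sin\gamma\,\|\bar p-a^j\|+\sin(\pi/6-\gamma)\,\|x-a^j\|.
$$
Sum over $j$ with the weights $w_j$, and apply the previous case to $\bar p$. The result is
$$f(p)\le\Big(\cos\gamma+\tfrac1{\sqrt3}\sin\gamma\Big)f(x)\le\tfrac2{\sqrt3}f(x).$$

For the lower bound, take the vertices $(\pm1,0)$ with weight $1/2$ each, and $(0,1)$ with weight $\delta$. For signs $\sigma,\sigma'$, let $x=(\sigma,0)$ and $p=(2\sigma/3,\sqrt2\,\sigma'/3)$, so that $\langle p,x-p\rangle=0$. If the method projects $y$, choose the signs so that $\langle y,x-p\rangle\le0$, and let $\Omega$ be the segment $[p,x]$.

The answer is then $p$. It would also be $p$ for the feasible set $\{p\}$, so the method must return $p$. But $f(p)\ge2/\sqrt3$, while $f(x)=1+\sqrt2\,\delta$. Letting $\delta\to0$ concludes the proof. ∎

## 7. Conclusions

When the dimension is unrestricted, the iterations of a projected Weiszfeld method cannot be replaced by a bounded number of rounds with polynomially many projections in $1/\varepsilon$. For fixed $r$ the cost is $\exp(\Theta(\varepsilon^{-1/(2r)}))$ projections per round. A sufficiently large polynomial budget allows exactly $(\frac12+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ rounds. One projection gives the ratio $2/\sqrt3$, and no deterministic choice does better.

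The lower bound on rounds does not come from the nondifferentiability of $f$. The sets of Section 3 are defined by one smooth convex inequality and contain no vertex.

Two questions are left open. For $r$ much larger than $\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$, the two sides of (2) no longer match. Also, Algorithm 9 is analyzed only by its number of projections, and no bound is claimed for the work of building its sets of points.
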